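\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof}\ }{\hfill$\square$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp gain margins for diagonal stability of discrete-time positive switched systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conservatism of diagonal Lyapunov--Krasovskii (L--K) functionals is determined for discrete-time positive systems with constant delays, sector nonlinearities and arbitrary switching. If a system of dimension $n$ with one delay remains stable when its matrices are multiplied by $\sqrt{2n}$, then it has a common diagonal L--K functional. With no restriction on the number of modes, this constant is the best possible for every $n$ and every delay. Letting all the weights depend on the current mode leaves the constant unchanged unless the delay is one. In that case it falls to exactly $\sqrt{\varphi n}$, where $\varphi$ is the golden ratio. As the weights are allowed to see more future modes, the best constant tends to $\sqrt n$. For common functionals, sharp constants are also found for several delays, for a given number of modes, and for the spectral condition of Aleksandrov and Mason. A planar example illustrates the results.
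\end{abstract}

\section{Introduction}

A stable positive linear time-invariant system has a diagonal Lyapunov function, and this fact underlies much of the robustness theory of such systems \cite{Kaz}. Switching and delay break the equivalence, and so attention has turned to sufficient conditions. Aleksandrov and Mason \cite{AM18}, building on \cite{AM14} and on work of Pastravanu and Matcovschi \cite{Past}, showed that a positive switched system with delay has a common diagonal Lyapunov--Krasovskii (L--K) functional if two associated spectral radii satisfy $\rho_1\rho_2<1$. They also constructed two kinds of switched diagonal functional. In the first, only the weight on the current state depends on the mode. In the second, given for unit delay only, the weight on the delayed state does so too.

This paper asks how far these results can be improved. We measure a class of functionals by the gain margin that a stable system needs in order to be sure of having a functional in the class. A lower bound on this margin limits every existence condition for the class, including the exact linear matrix inequalities (LMIs). An upper bound is a converse Lyapunov theorem.

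The closest earlier results concern systems without delay. For dimension $n$ and $N$ modes, common quadratic Lyapunov functions estimate the joint spectral radius within a factor $\sqrt n$ \cite{Ando,BNT} and within a factor $\sqrt N$ \cite{BN05}. The first bound comes from John's ellipsoid. For nonnegative matrices that ellipsoid can be taken diagonal, so the delay-free case of our bound in terms of $n$ is not new. The delay-free versions of $\rho_1$ and $\rho_2$ are the joint column and row radii, each of which is accurate within a factor $n$ \cite{BN09}. Weights depending on the current mode were used in \cite{Daaf}, and weights depending on future modes in \cite{Essick}. For full quadratic forms \cite{Ahmadi} and for linear copositive functions \cite{Deb}, such hierarchies approximate the joint spectral radius arbitrarily well.

Applying these results to the augmented state of a system with delay $l$ does not answer our question. The dimension becomes $n(l+1)$, and the resulting factor rescales the blocks that shift the stored states as well as the system matrices. We use a different argument, which combines random switching with a scaling of the impulse responses.

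\subsection{Contributions}

Let $L$ be the number of terms on the right-hand side of the system, so that $L=2$ for one delay.

\begin{itemize}
\item[(i)] A gain margin of $\min\{\sqrt{nL},\sqrt{nN},N\}$ guarantees a common diagonal L--K functional (Theorem \ref{thm:common}). Stability is assumed only at the given delays. The bound is exact when $N\ge nL$ or $n\ge N^2$, and it is always within a factor $2$ of the best one.
\item[(ii)] For one delay $l$ and unrestricted $N$, we consider weights that depend on $h$ consecutive modes, starting with the current one. The exact margin is $\sqrt{2n}$ for $h<l$. For $h=l$ it is $\sqrt{\varphi_l n}$, where $\varphi_l>1$ solves $\varphi^{l+1}=\varphi^l+\dots+\varphi+1$. It tends to $\sqrt n$ as $h\to\infty$ (Theorem \ref{thm:switched}). The theorem gives the exact margins of both switched functionals of \cite{AM18}.
\item[(iii)] Compared with the exact LMIs for a common diagonal functional, the condition $\rho_1\rho_2<1$ loses at most a factor $n^{1/2}L^{1/4}$ in gain, and at most $\sqrt N$. Both values are attained (Theorem \ref{thm:test}). We also show, in infinitely many dimensions, that common separable functionals cannot improve on the margin $\sqrt{nL}$. Non-diagonal common weights improve it by less than a factor $2$.
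\end{itemize}

\section{Notation and background}

Inequalities $\le$ between vectors or matrices are entrywise, and $v\gg0$ means that every entry of $v$ is positive. The symbols $\succ$ and $\succeq$ refer to definiteness. We write $e_i$ for the coordinate vectors, $\one$ for the vector of ones, $\rho(A)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm. For $P\succ0$ we put $\|x\|_P^2=x^TPx$. An empty product of matrices equals $I$.

We need three standard results, for which see \cite{HJ}, \cite{Jungers} and \cite[Theorem 21.1]{Rock} respectively.

\begin{proposition}\label{prop:PF}
A nonnegative square matrix $A$ has a nonnegative eigenvector for the eigenvalue $\rho(A)$. If $\rho(A)<1$, then $v-Av\gg0$ for some $v\gg0$.
\end{proposition}

\begin{proposition}\label{prop:unif}
Suppose that all solutions of a discrete-time switched linear system with finitely many modes tend to zero for all switching signals. Then they do so exponentially, uniformly in the signal, and this persists under small changes of the matrices.
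\end{proposition}

\begin{proposition}\label{prop:alt}
Let $F_1,\dots,F_N:\mathbb R^n\to\mathbb R$ be convex. If $\sum_s\pi_sF_s$ takes a negative value for every probability vector $\pi$, then there is a point at which all the $F_s$ are negative.
\end{proposition}

\section{Statement of the problem}

Fix integers $0=\tau_1<\dots<\tau_L=l$, and let $\Sigma$ denote the system
\begin{equation}\label{eq:sys}
x(k+1)=\sum_{j=1}^L A_{j\sigma(k)}f(x(k-\tau_j)).
\end{equation}
The $n\times n$ matrices $A_{js}$ are nonnegative, and $\sigma$ is an arbitrary sequence in $\{1,\dots,N\}$. The map $f(x)=(f_1(x_1),\dots,f_n(x_n))^T$ is continuous, with $x_if_i(x_i)>0$ for $x_i\ne0$ and $|f_i(x_i)|\le|x_i|$. We put $S_s=\sum_jA_{js}$, and we write $x^{(k)}$ for the state with blocks $x(k),\dots,x(k-l)$. For $L=2$ we use the notation
\begin{equation}\label{eq:one}
x(k+1)=A_{\sigma(k)}f(x(k))+B_{\sigma(k)}f(x(k-l)).
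\end{equation}

We call $\Sigma$ \emph{stable} if its zero solution is globally asymptotically stable for all $f$ and $\sigma$. The choice $f(x)=x$ gives the \emph{linear system}. The absolute values of any solution are dominated by a solution of the linear system, so this choice alone decides stability.

\begin{definition}
A diagonal L--K functional with preview $h\ge0$ is an expression
\begin{equation}\label{eq:V}
V_k=x^T(k)P(k)x(k)+\sum_{m=1}^l f^T(x(k-m))Q_m(k)f(x(k-m))
\end{equation}
with the following properties. The matrices $P(k)$, $Q_m(k)$ are diagonal and positive definite, and they are functions of the word $\sigma(k),\dots,\sigma(k+h-1)$. Moreover, $V_{k+1}<V_k$ for all $f$, all $\sigma$ and all $x^{(k)}\ne0$.
\end{definition}

For $h=0$ the functional is \emph{common}, and a system that has one is \emph{diagonally stable}. The functional of \cite[Theorem 5.1]{AM18} has $h=1$ and constant $Q_m$. That of \cite[Proposition 5.2]{AM18} is the case $h=l=1$.

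A \emph{column selection} is a matrix whose $b$th column is $\sum_jA_{j,s(j,b)}e_b$ for some choice of modes $s(j,b)$. A \emph{row selection} is a matrix whose $a$th row is the $a$th row of $S_{s(a)}$ for some choice of modes $s(a)$. Let $\rho_1$ and $\rho_2$ be the largest spectral radii of column and row selections respectively. Theorems 2.3, 4.4 and 4.6 of \cite{AM18} give the following.

\begin{theorem}[Aleksandrov and Mason]\label{thm:AM}
If $\rho_1\rho_2<1$, then $\Sigma$ is diagonally stable.
\end{theorem}

For $c>0$, let $\Sigma/c$ be the system with matrices $A_{js}/c$ and the same delays. Define
\begin{align*}
\gamma&=\inf\{c:\ \Sigma/c\text{ is stable}\},\\
\delta_h&=\inf\{c:\ \Sigma/c\text{ has a diagonal L--K functional with preview }h\},
\end{align*}
and put $\delta=\delta_0$ and $\kappa=\sqrt{\rho_1\rho_2}$. These numbers scale linearly with the matrices, and
$$\gamma\le\dots\le\delta_2\le\delta_1\le\delta\le\kappa .$$
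By positivity and Proposition \ref{prop:unif}, $\Sigma$ is stable exactly when $\gamma<1$.

Our problem is to find the best constants in the reverse inequalities. The bound $\delta_h\le C\gamma$ says that a system which stays stable after multiplication of its matrices by $C$ has a functional with preview $h$. By scaling, to prove this bound it is enough to show that $\delta_h\le C$ for every stable system.

The next lemma lets us work with linear systems and non-strict inequalities. The perturbation in its proof is the one used in \cite{AM18}.

\begin{lemma}\label{lem:weak}
Let $P(k)\succ0$ and $Q_m(k)\succeq0$ be diagonal weights with preview $h$ such that $V_{k+1}\le V_k$ for the linear system $\Sigma/c$. Then $\Sigma/c'$ has a diagonal L--K functional with preview $h$ for every $c'>c$. In particular, $\delta_h\le c$.
\end{lemma}
\begin{proof}
At a given state, passing from $c$ to $c'$ multiplies $x(k+1)$ by $c/c'<1$. There are finitely many weights, so the linear system $\Sigma/c'$ satisfies $V_{k+1}-V_k\le-\eta\|x(k+1)\|^2$ for some $\eta>0$. Put $\varepsilon=\eta/(l+1)$ and add $\varepsilon\sum_{m=0}^l(l+1-m)\|x(k-m)\|^2$ to $V_k$. The difference of the added term is
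$$\eta\|x(k+1)\|^2-\varepsilon\|x^{(k)}\|^2 .$$
Thus the new weights are positive definite, and the new difference is at most $-\varepsilon\|x^{(k)}\|^2$.

For general $f$ we have $x^TP(k)x\ge f^T(x)P(k)f(x)$. The difference at $x^{(k)}$ is therefore at most the difference for the linear system at the state with blocks $f(x(k-m))$. That state is nonzero whenever $x^{(k)}$ is.
\end{proof}

\section{The margin for a common diagonal L--K functional}

\begin{theorem}\label{thm:common}
Let $K=\min\{nL,\,nN,\,N^2\}$. Every system \eqref{eq:sys} satisfies
$$\delta\le\sqrt K\,\gamma .$$
For all $n$, $N$, $L$ and all delays, there is a system with $\gamma=1$ and $\delta>\frac12\sqrt K$. There is one with $\gamma=1$ and $\delta=\sqrt K$ if $N\ge nL$, if $n\ge N^2$, or if $n$, $N$, $L$ are powers of two.
\end{theorem}

We first draw two consequences of stability. The delay-free case of the first appears in \cite{BN05}.

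\begin{lemma}\label{lem:mean}
If $\Sigma$ is stable, then $\rho(\sum_s\pi_sS_s)<1$ for every probability vector $\pi$.
\end{lemma}
\begin{proof}
Otherwise there is a nonzero $v\ge0$ with $\sum_s\pi_sS_sv\ge v$. Start the linear system from $x(0)=\dots=x(-l)=v$, and choose the modes independently with distribution $\pi$. Since $\sigma(k)$ is independent of $x^{(k)}$,
$$\mathbb E\,x(k+1)=\sum_j\sum_s\pi_sA_{js}\,\mathbb E\,x(k-\tau_j).$$
Induction gives $\mathbb E\,x(k)\ge v$ for all $k$. This contradicts the uniform convergence in Proposition \ref{prop:unif}.
\end{proof}

The \emph{impulse response} $G_\sigma(k)$ is the matrix solution of the linear system with $G_\sigma(0)=I$ and $G_\sigma(k)=0$ for $k<0$. We call $\Sigma$ \emph{normalised} if all entries of all impulse responses are at most $1$. All entries of the $A_{js}$ are then at most $1$ as well, because $A_{j\sigma(\tau_j)}\le G_\sigma(\tau_j+1)$. The next proof applies a classical diagonal scaling, cf.\ \cite{FP}, to the impulse responses.

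\begin{lemma}\label{lem:norm}
A stable system can be normalised by a positive diagonal change of coordinates.
\end{lemma}
\begin{proof}
Let $g_{ab}$ be the supremum of the $(a,b)$ entries of $G_\sigma(k)$ over all $\sigma$ and $k$. It is finite by Proposition \ref{prop:unif}, and $g_{aa}\ge1$.

Let $\sigma''$ consist of the first $k'$ modes of $\sigma'$ followed by $\sigma$. Discarding the nonnegative history at time $k'$ can only decrease the solution, so $G_{\sigma''}(k+k')\ge G_\sigma(k)G_{\sigma'}(k')$. Hence $g_{ab}g_{bi}\le g_{ai}$ for all $a,b,i$. The numbers $w_a=\max_ig_{ai}\ge1$ therefore satisfy $g_{ab}w_b\le w_a$, and the coordinates $x_a/w_a$ have the required property.
\end{proof}

Such a change of coordinates preserves the class of nonlinearities and the numbers $\gamma$ and $\delta_h$. We next show that the weighted squares of a solution satisfy a linear inequality.

\begin{proposition}\label{prop:comp}
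Let $\Sigma$ be stable. There are a vector $\theta\gg0$ and diagonal matrices $\Omega_s\succeq0$ with $\tr\Omega_s\le1$ such that the following holds for every $c>0$. If $x$ solves the linear system $\Sigma/c$ and $z_i(k)=x_i(k)^2/\theta_i$, then
\begin{equation}\label{eq:comp}
z(k+1)\le\frac n{c^2}\,\Omega_{\sigma(k)}\sum_{j=1}^LA_{j\sigma(k)}z(k-\tau_j).
\end{equation}
\end{proposition}
\begin{proof}
The functions
$$F_s(\xi)=\sum_{a,b}(S_s)_{ab}\exp(\xi_b-\xi_a)-n$$
are convex. Given a probability vector $\pi$, put $S=\sum_s\pi_sS_s$. Lemma \ref{lem:mean} and Proposition \ref{prop:PF} provide $v\gg0$ with $v-Sv\gg0$. At the point $\xi_a=\log v_a$ we have
$$\sum_s\pi_sF_s(\xi)=\sum_a\frac{(Sv)_a}{v_a}-n<0.$$
By Proposition \ref{prop:alt}, some $\xi$ makes every $F_s$ negative. Put $\theta_a=\exp\xi_a$ for this $\xi$, and let $\Omega_s$ have diagonal entries $(S_s\theta)_a/(n\theta_a)$. Then $\tr\Omega_s<1$.

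With $s=\sigma(k)$, the Cauchy--Schwarz inequality, used as in Schur's test, gives
$$c^2x_a(k+1)^2\le\Big(\sum_{j,b}(A_{js})_{ab}\theta_b\Big)\Big(\sum_{j,b}(A_{js})_{ab}\frac{x_b(k-\tau_j)^2}{\theta_b}\Big).$$
The first factor is $(S_s\theta)_a$. Dividing by $c^2\theta_a$ yields \eqref{eq:comp}.
\end{proof}

The trace bound is used through the inequalities $\Omega_s\le I$ and
\begin{equation}\label{eq:avg}
\one^T\Omega_sG\le\one^T\qquad\text{whenever all entries of $G$ lie in $[0,1]$.}
\end{equation}

For the lower bounds, suppose that $\Sigma/c$ has a common functional. Put $Q_0=P$, $Q_{l+1}=0$ and $D_m=Q_m-Q_{m+1}$. Then for the linear system and $x^{(k)}\ne0$,
\begin{equation}\label{eq:lmi}
\|x(k+1)\|_P^2<\sum_{m=0}^lx^T(k-m)D_mx(k-m),\qquad \sum_{m=0}^lD_m=P.
\end{equation}
In particular, every $D_m$ is positive definite.

Our extremal examples are built as follows. Choose integers $p,q\ge1$, a nonempty set $J\subseteq\{1,\dots,L\}$, and a common multiple $N$ of $p$ and $q|J|$. Arrange $n=pq$ coordinates in an array with $p$ rows and $q$ columns. Let $u_1,\dots,u_p$ and $v_1,\dots,v_q$ be the indicator vectors of the rows and of the columns, so that $v_\beta^Tu_\alpha=1$ and $v_\beta^Tv_\beta=p$. A \emph{grid system} has $N$ modes of the form
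\begin{equation}\label{eq:grid}
x(k+1)=u_\alpha v_\beta^Tf(x(k-\tau_j)),\qquad j\in J,
\end{equation}
chosen so that the $p$ values of $\alpha$ occur equally often and the $q|J|$ values of $(\beta,j)$ occur equally often.

\begin{proposition}\label{prop:grid}
A grid system has $\gamma=1$, $\rho_1=q|J|$, $\rho_2=p$ and $\delta=\kappa=\sqrt{pq|J|}$. The system $\Sigma/c$ is diagonally stable only if $c^2>pq|J|$.
\end{proposition}
\begin{proof}
For the linear system $\Sigma/c$ and $k\ge1$, the vector $x(k)$ is a scalar $\xi(k)$ times one of the $u_\alpha$. For $k>l$ we have $\xi(k+1)=\xi(k-\tau_j)/c$, where $j$ belongs to the active mode. So $\Sigma/c$ is stable for $c>1$. For $c=1$, the vector $u_\alpha$ is an equilibrium of the linear mode \eqref{eq:grid}. Hence $\gamma=1$.

Column selections have column sums at most $q|J|$, and row selections have row sums at most $p$. Thus $\rho_1\le q|J|$ and $\rho_2\le p$.

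Now suppose that $\Sigma/c$ is diagonally stable. Apply \eqref{eq:lmi} to the mode \eqref{eq:grid}, with $x(k-\tau_j)=v_\beta$ and all other blocks zero. We obtain
$$p^2u_\alpha^TPu_\alpha<c^2v_\beta^TD_{\tau_j}v_\beta .$$
The weights are diagonal, so averaging over the modes gives
$$p\tr P<\frac{c^2}{q|J|}\sum_{j\in J}\tr D_{\tau_j}\le\frac{c^2}{q|J|}\tr P .$$
Therefore $c^2>pq|J|$. It follows that $pq|J|\le\delta^2\le\rho_1\rho_2\le pq|J|$, which forces all the stated equalities.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:common}}\ Let $\Sigma$ be stable and normalised. Take $c^2=nL$ in Proposition \ref{prop:comp}, and put $Z(k)=\one^Tz(k)$. By \eqref{eq:comp} and \eqref{eq:avg},
\begin{equation}\label{eq:Z}
Z(k+1)\le\frac1L\sum_{j=1}^LZ(k-\tau_j).
\end{equation}
This says that
\begin{equation}\label{eq:VZ}
V_k=Z(k)+\frac1L\sum_{j=1}^L\sum_{m=1}^{\tau_j}Z(k-m)
\end{equation}
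is nonincreasing. Lemma \ref{lem:weak} gives $\delta\le\sqrt{nL}$.

A row or column selection that uses only a set $T$ of modes is at most $\sum_{s\in T}S_s$. By Lemma \ref{lem:mean}, its spectral radius is less than $|T|$. Hence $\rho_1\le N$ and $\rho_2\le\min\{n,N\}$. Since $\delta^2\le\rho_1\rho_2$, the upper bound follows.

For the lower bounds we use Proposition \ref{prop:grid}. Repeating modes and bordering the matrices with zeros leave $\gamma$ unchanged and cannot decrease $\delta$. So it suffices to find grid systems with at most $n$ coordinates and at most $N$ modes.

If $N\ge nL$, take $p=n$, $q=1$ and $|J|=L$. If $n\ge N^2$, take $p=q=N$ and $|J|=1$. If $n$, $N$, $L$ are powers of two, take $p=\min\{n,N\}$, and choose powers of two $q\le n/p$ and $|J|\le L$ with $q|J|=\min\{N,nL/p\}$. In all three cases $pq|J|=K$. In general, round $n$, $N$, $L$ down to powers of two. The new value of $K$ exceeds a quarter of the old one. \hfill$\square$

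\begin{remark}
The case $p=q=N$, $J=\{1\}$ involves no delay. The worst-case factor for diagonal Lyapunov functions of $N$ nonnegative matrices is therefore exactly $N$, whereas full quadratic functions achieve $\sqrt N$ \cite{BN05}.
\end{remark}

\section{The margin for a switched diagonal L--K functional}

In this section we consider the system \eqref{eq:one}, with $n\ge1$ and $l\ge1$ fixed. Let $C_h$ be the least constant such that $\delta_h\le C_h\gamma$ for all such systems, with any number of modes. Let $\varphi_l\in(1,2)$ be defined by
$$\varphi_l^{-1}+\varphi_l^{-2}+\dots+\varphi_l^{-(l+1)}=1 .$$
Thus $\varphi_1=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:switched}
The constants $C_h$ have the following properties.
\begin{itemize}
\item[(i)] $C_h=\sqrt{2n}$ for $0\le h<l$. If the matrices $Q_m$ are required to be constant, then the best constant is $\sqrt{2n}$ for every $h$.
\item[(ii)] $C_l=\sqrt{\varphi_ln}$.
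\item[(iii)] $C_h\ge\sqrt n$ for every $h$, and $C_h\to\sqrt n$ as $h\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Consider the system with the $2n$ modes
\begin{equation}\label{eq:ex}
\mathsf a_i:\ (A,B)=(e_i\one^T,0),\qquad \mathsf b_i:\ (A,B)=(0,e_i\one^T),\qquad i=1,\dots,n.
\end{equation}
It is a grid system with $p=n$ and $q=1$, so $\gamma=1$. Suppose that $\Sigma/c$ has a functional with preview $h$. Put $t=n/c^2$ and write $\langle X\rangle=\frac1n\tr X$. Scale the functional so that the largest entry among all the matrices $P$ equals $1$. Let this entry occur in position $(r,r)$ for the word $w$.

Apply $V_{k+1}\le V_k$ to the linear system, at states with one block equal to $\one$ and all other blocks zero. For every signal we obtain
\begin{align}
\langle P(k)\rangle&\ge\langle Q_1(k+1)\rangle,\label{eq:t0}\\
\langle P(k)\rangle&\ge\langle Q_1(k+1)\rangle+tP_{ii}(k+1)&&\text{if }\sigma(k)=\mathsf a_i,\label{eq:t1}\\
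\langle Q_m(k)\rangle&\ge\langle Q_{m+1}(k+1)\rangle&&\text{for }1\le m<l,\label{eq:t2}\\
\langle Q_l(k)\rangle&\ge tP_{ii}(k+1)&&\text{if }\sigma(k)=\mathsf b_i.\label{eq:t3}
\end{align}
If $\sigma(k+l)=\mathsf b_r$ and this mode is followed by $w$, then \eqref{eq:t2} and \eqref{eq:t3} give
\begin{equation}\label{eq:Qt}
\langle Q_1(k+1)\rangle\ge t .
\end{equation}
But $Q_1(k+1)$ depends only on $\sigma(k+1),\dots,\sigma(k+h)$, and later modes may be changed freely. Hence \eqref{eq:Qt} holds for all signals if $h<l$, and also if $Q_1$ is constant. If $h=l$, it holds whenever $\sigma(k+l)=\mathsf b_r$.

Take a signal that begins with $\mathsf a_r$ followed by $w$. By \eqref{eq:t1},
$$1\ge\langle P(0)\rangle\ge\langle Q_1(1)\rangle+t .$$
Thus $t\le1$ for every $h$, and $t\le1/2$ in both cases of (i). These are the lower bounds in (iii) and (i).

For $h=l$, set $\sigma(k)=\mathsf b_r$ for all $k\ge l$. Then, for $k=l-1,\dots,0$ in turn, set $\sigma(k)=\mathsf a_i$ with $i$ chosen to maximise $P_{ii}(k+1)$. This is possible because $P(k+1)$ depends only on modes that have already been chosen. Now \eqref{eq:Qt} holds for all $k\ge0$, so \eqref{eq:t0} and \eqref{eq:t1} give
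$$\langle P(l)\rangle\ge t,\qquad \langle P(k)\rangle\ge t+t\langle P(k+1)\rangle\quad(0\le k<l).$$
Consequently $1\ge\langle P(0)\rangle\ge t+t^2+\dots+t^{l+1}$, that is, $c^2\ge\varphi_ln$.

\medskip
\emph{Upper bounds.} The upper bound in (i) follows from Theorem \ref{thm:common}. For the other two, let $\Sigma$ be stable and normalised, let $0<t<1$, and take $c^2=n/t$ in Proposition \ref{prop:comp}. With $\hat A_k=\Omega_{\sigma(k)}A_{\sigma(k)}$ and $\hat B_k=\Omega_{\sigma(k)}B_{\sigma(k)}$, we have
\begin{equation}\label{eq:zz}
z(k+1)\le t\hat A_kz(k)+t\hat B_kz(k-l).
\end{equation}

To prove (ii), take $t=1/\varphi_l$. The impulse response of the signal $\sigma(k),\sigma(k+1),\dots$ satisfies
\begin{align*}
G(m)&=A_{\sigma(k+m-1)}\cdots A_{\sigma(k)}\qquad(0\le m\le l),\\
G(l+1)&=A_{\sigma(k+l)}\cdots A_{\sigma(k)}+B_{\sigma(k+l)}.
\end{align*}
In the corresponding expressions in $\hat A$ and $\hat B$, keep the leftmost factor $\Omega_s$ and bound the others by $I$. Then \eqref{eq:avg} gives
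\begin{align}
\one^T\hat A_{k+m-1}\cdots\hat A_k&\le\one^T\qquad(0\le m\le l),\label{eq:h1}\\
\one^T\big(\hat A_{k+l}\cdots\hat A_k+\hat B_{k+l}\big)&\le\one^T.\label{eq:h2}
\end{align}
Note that the two terms in \eqref{eq:h2} have the same leftmost factor $\Omega_{\sigma(k+l)}$. Define
$$d_k^T=\sum_{m=0}^lt^{m+1}\one^T\hat A_{k+m-1}\cdots\hat A_k,\qquad
V_k=d_k^Tz(k)+t\sum_{m=1}^l\one^T\hat B_{k+l-m}\,z(k-m).$$
As a function of $x^{(k)}$, this is a diagonal quadratic form whose weights are nonnegative and depend only on $\sigma(k),\dots,\sigma(k+l-1)$. By \eqref{eq:h1} and the choice of $t$, we have $t\one\le d_k\le\one$. From \eqref{eq:zz},
$$V_{k+1}-V_k\le\big(td_{k+1}^T\hat A_k+t\one^T\hat B_{k+l}-d_k^T\big)z(k)+t(d_{k+1}-\one)^T\hat B_kz(k-l).$$
The second term is nonpositive. The coefficient of $z(k)$ telescopes to
$$t\big(t^{l+1}\one^T\hat A_{k+l}\cdots\hat A_k+\one^T\hat B_{k+l}-\one^T\big),$$
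which is nonpositive by \eqref{eq:h2}. Lemma \ref{lem:weak} now gives $\delta_l\le\sqrt{\varphi_ln}$.

To prove (iii), fix any $t\in(0,1)$. Let $M_s\ge0$ be the matrix that advances the augmented state of the linear system with matrices $tA_s$, $tB_s$. Since $\Omega_s\le I$, inequality \eqref{eq:zz} gives $z^{(k+1)}\le M_{\sigma(k)}z^{(k)}$.

Let $y$ solve the linear system $\Sigma$ with initial entries in $[0,1]$. For $k\ge0$, it is a sum of $l+1$ shifted impulse responses, applied to $y(0)$ and to the vectors $B_{\sigma(m)}y(m-l)$, $0\le m<l$. Its entries are therefore at most $n+ln^2$. By induction, the solution with matrices $tA_s$, $tB_s$ and the same initial data is at most $t^{k/(l+1)}y(k)$. So there is an $h$, depending only on $n$, $l$ and $t$, such that every product of $h+1$ of the matrices $M_s$ has column sums at most $1$. The expression
$$V_k=\sum_{m=0}^h\one^TM_{\sigma(k+m-1)}\cdots M_{\sigma(k)}z^{(k)}$$
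has positive diagonal weights with preview $h$, and
$$V_{k+1}-V_k\le\big(\one^TM_{\sigma(k+h)}\cdots M_{\sigma(k)}-\one^T\big)z^{(k)}\le0 .$$
Hence $C_h\le\sqrt{n/t}$. As $C_h$ is nonincreasing in $h$ and $t<1$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The functional of \cite[Theorem 5.1]{AM18} thus needs the same worst-case margin $\sqrt{2n}$ as a common one. The functional of \cite[Proposition 5.2]{AM18} needs exactly $\sqrt{\varphi_1n}$. Its direct extension to $l\ge2$, with all weights depending on the current mode, needs $\sqrt{2n}$ again. The first gain appears at preview $l$.
\end{remark}

\section{Some applications of the proposed approach}

\subsection{The spectral condition}

We now measure the part of the conservatism of Theorem \ref{thm:AM} that a better existence condition could remove.

\begin{theorem}\label{thm:test}
Every system \eqref{eq:sys} satisfies
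$$\kappa\le\big(\min\{n,N\}\min\{nL,N\}\big)^{1/4}\delta .$$
If $N\ge n(L+1)$ or $n\ge2N$, then for any delays equality holds for some system with $\delta=1$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be diagonally stable, so that \eqref{eq:lmi} holds with $c=1$. In particular, $\|S_sv\|_P\le\|v\|_P$ for all $v$. A row selection $R$ uses a set $T$ of at most $\min\{n,N\}$ modes. Since $P$ is diagonal,
$$\|Rv\|_P^2\le\sum_{s\in T}\|S_sv\|_P^2\le|T|\,\|v\|_P^2 .$$
Thus $\rho_2^2\le\min\{n,N\}$.

A column selection $C$ uses a set $T$ of at most $\min\{nL,N\}$ modes. Let $v^{js}$ agree with $v$ in the positions $b$ with $s(j,b)=s$, and vanish elsewhere. Then $Cv=\sum_{s\in T}\sum_jA_{js}v^{js}$. Using \eqref{eq:lmi} and the fact that the $D_m$ are diagonal, we get
$$\|Cv\|_P^2\le|T|\sum_{s\in T}\sum_j(v^{js})^TD_{\tau_j}v^{js}=|T|\sum_jv^TD_{\tau_j}v\le|T|\,\|v\|_P^2 .$$
Thus $\rho_1^2\le\min\{nL,N\}$, and the inequality follows by scaling.

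For $N\ge n(L+1)$, take the modes
$$x(k+1)=\frac{e_i\one^T}{L\sqrt n}\sum_{j=1}^Lf(x(k-\tau_j))\qquad\text{and}\qquad x(k+1)=\frac{\one e_i^T}{\sqrt{nL}}f(x(k-\tau_j)),$$
the first for each $i$ and the second for each pair $(i,j)$. In the linear system, $Z(k)=\|x(k)\|^2$ satisfies \eqref{eq:Z}. So $\delta\le1$ by \eqref{eq:VZ} and Lemma \ref{lem:weak}. The matrix $\one\one^T/\sqrt n$ is a row selection, and $L\one\one^T/\sqrt{nL}$ is a column selection. Hence $\rho_2\ge\sqrt n$ and $\rho_1\ge\sqrt{nL}$.

For $n\ge2N$, let $A_{1s}=\diag(e_s\one^T,\one e_s^T,0)/\sqrt N$, where the first two blocks have size $N$, and let $A_{js}=0$ for $j>1$. Then $\|x(k)\|$ is nonincreasing, so $\delta\le1$. The first block gives $\rho_2\ge\sqrt N$ and the second gives $\rho_1\ge\sqrt N$. In both examples the inequality already proved forces equality, with $\delta=1$.
\end{proof}

\begin{remark}
The threshold in Theorem \ref{thm:AM} cannot be raised, even for systems with a very large gain margin. Let $r_1,r_2>0$ have a rational ratio and satisfy $r_1r_2\ge1$. Take a grid system with $|J|=1$ and $q/p=r_1/r_2$, and divide it by $c=p/r_2$. By Proposition \ref{prop:grid}, the result has $(\rho_1,\rho_2)=(r_1,r_2)$ and is not diagonally stable. Yet $\gamma=r_2/p$ can be made arbitrarily small by increasing the dimension.
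\end{remark}

\subsection{Separable and non-diagonal functionals}

One might hope to lower the margin $\sqrt{nL}$ by replacing the squares in \eqref{eq:V} with other functions of one variable. For background on such separable Lyapunov functions, see \cite{Dirr}. Consider
\begin{equation}\label{eq:sep}
V_k=\sum_{m=0}^l\sum_{i=1}^n\psi_{mi}(x_i(k-m))\qquad\text{or}\qquad V_k=\max_{m,i}\psi_{mi}(x_i(k-m)),
\end{equation}
where the $\psi_{mi}$ are continuous and nonnegative, and vanish at $0$.

\begin{proposition}\label{prop:sep}
Let $q\ge1$ and $n=q^2L$. Let $\Sigma$ be a grid system with $|J|=L$ and $N=p=qL=\sqrt{nL}$, so that $\gamma=1$. If $c\le\sqrt{nL}$, then no functional \eqref{eq:sep} decreases strictly, for all modes of the linear system $\Sigma/c$, at all nonzero nonnegative states near the origin.
\end{proposition}
\begin{proof}
Suppose that one does. Put $\psi_{l+1,i}=0$ and $\chi_{mi}=\psi_{mi}-\psi_{m+1,i}$. In either case, states with a single nonzero entry show that $\chi_{mi}(\xi)>0$ for small $\xi>0$. Now apply the mode \eqref{eq:grid} to the state whose only nonzero block is $x(k-\tau_j)=\xi v_\beta$. It produces $x(k+1)=(N\xi/c)u_\alpha$.

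For the sum, this gives
$$\sum_{i\text{ in row }\alpha}\psi_{0i}(N\xi/c)<\sum_{i\text{ in column }\beta}\chi_{\tau_j,i}(\xi).$$
Each $\alpha$ and each pair $(\beta,j)$ occurs in exactly one mode, and $\sum_m\chi_{mi}=\psi_{0i}$. Adding over the modes, we find that $F=\sum_i\psi_{0i}$ satisfies
\begin{equation}\label{eq:F}
F(N\xi/c)<F(\xi)\qquad\text{for all small }\xi>0.
\end{equation}
For the maximum, put $F=\max_i\psi_{0i}$. Then $\psi_{0i}(N\xi/c)\le V_{k+1}<V_k\le F(\xi)$ for each $i$ in row $\alpha$, and \eqref{eq:F} follows again.

Inequality \eqref{eq:F} is impossible for $c=N$. For $c<N$ it makes the nonnegative sequence $F((c/N)^k\xi)$ strictly increasing, although this sequence tends to $F(0)=0$.
\end{proof}

Dropping the requirement that the weights be diagonal gains at most a constant factor.

\begin{proposition}
For all $n$, $L$ and all delays, there is a system \eqref{eq:sys} with $\gamma=1$ and the following property. If the linear system $\Sigma/c$ has a strictly decreasing functional \eqref{eq:V} with constant symmetric weights $P,Q_m\succ0$, not necessarily diagonal, then $c>\frac12\sqrt{nL}$.
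\end{proposition}
\begin{proof}
Take all modes $x(k+1)=e_iv^Tf(x(k-\tau_j))$ with $v\in\{0,1\}^n$. Since $v^Te_i\in\{0,1\}$, we get $\gamma=1$ as in Proposition \ref{prop:grid}. The derivation of \eqref{eq:lmi} did not use diagonality. If $P_{rr}$ is the largest diagonal entry of $P$, then
$$P_{rr}(v^Ty)^2\le c^2y^TD_{\tau_j}y\qquad\text{for all }v,\ y,\ j.$$
Let $y$ be uniformly distributed on $\{-1,1\}^n$, and let $v$ indicate its positive entries. Taking expectations gives $P_{rr}\,n(n+1)/4\le c^2\tr D_{\tau_j}$. Summing over $j$ and using $\sum_j\tr D_{\tau_j}\le\tr P\le nP_{rr}$, we obtain $c^2\ge(n+1)L/4$.
\end{proof}

\subsection{Digital filters}

The filter model
$$x(k+1)=f\big(A_{\sigma(k)}x(k)+B_{\sigma(k)}x(k-l)\big)$$
is treated in \cite[Section 6.1]{AM18} using functionals of the form \eqref{eq:V} with $f$ omitted. Since $|f_i(x_i)|\le|x_i|$ and the weights are diagonal, the choice $f(x)=x$ is the worst case both for stability and for the difference of the functional. The numbers $\gamma$ and $\delta_h$ are therefore the same as for \eqref{eq:one}. Theorems \ref{thm:common}, \ref{thm:switched} and \ref{thm:test} hold for this model with the same constants.

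\section{Numerical example}

Take $n=2$, $l=1$ and the four modes \eqref{eq:ex}, multiplied by a gain $a>0$:
$$A_1=B_3=a\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad A_2=B_4=a\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad B_1=B_2=A_3=A_4=0 .$$
By Proposition \ref{prop:grid}, the system is stable exactly when $a<1$. We have $\rho_1=\rho_2=2a$, and a common diagonal functional exists exactly when $a<1/2$. For $a\ge1/2$, modes $1$ and $4$ alone already exclude every functional \eqref{eq:sep}, by Proposition \ref{prop:sep} with $q=1$.

By the proof of Theorem \ref{thm:switched}, letting $P$ depend on the mode does not move the threshold $1/2$. Letting $Q_1$ depend on the mode as well moves it to
$$a=(1+\sqrt5)^{-1/2}\approx0.556 .$$
At this value, put $t=2a^2=(\sqrt5-1)/2$. Choose $(P,Q_1)=(I,0)$ in modes $1$ and $2$, and $(P,Q_1)=(tI,tI)$ in modes $3$ and $4$. The relations $a^2(y_1+y_2)^2\le t\|y\|^2$ and $t+t^2=1$ show directly that $V_{k+1}\le V_k$ for the linear system. Lemma \ref{lem:weak} then gives a switched functional for all smaller $a$.

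Finally, for $1/\sqrt2<a<1$ the system is stable, but it has no diagonal L--K functional with any finite preview.

\section{Conclusion}

We have found the exact worst-case gain margins, in terms of the dimension, for the three kinds of diagonal L--K functional constructed in \cite{AM18}. With one delay they are $\sqrt{2n}$ for the common functional, $\sqrt{2n}$ when the weight on the current state is switched, and $\sqrt{\varphi_1n}$ for the fully switched functional at unit delay. No finite preview of the switching signal brings the margin below $\sqrt n$. With one delay, replacing the condition $\rho_1\rho_2<1$ by the exact LMIs can increase the certified gain by a factor of $2^{1/4}\sqrt n$, and by no more.

Two finer questions remain open. We have not determined the individual constants $C_h$ for $h>l$. Also, when $n$, $N$ and $L$ are all prescribed, the best constant for common functionals is known only within a factor $2$ outside the equality cases of Theorem \ref{thm:common}.

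\begin{thebibliography}{99}

\bibitem{Kaz}
Kaszkurewicz E., Bhaya A.: `Matrix diagonal stability in systems and computation' (Birkh\"auser, Boston, 2000)

\bibitem{AM18}
Aleksandrov A., Mason O.: `Diagonal stability of a class of discrete-time positive switched systems with delay', arXiv:1709.10171, 2017

\bibitem{AM14}
Aleksandrov A., Mason O.: `Diagonal Lyapunov--Krasovskii functionals for discrete-time positive systems with delay', \textit{Syst. Control Lett.}, 2014, \textbf{63}, pp.~63--67

\bibitem{Past}
Pastravanu O.C., Matcovschi M.-H.: `Max-type copositive Lyapunov functions for switching positive linear systems', \textit{Automatica}, 2014, \textbf{50}, pp.~3323--3327

\bibitem{Ando}
Ando T., Shih M.-H.: `Simultaneous contractibility', \textit{SIAM J. Matrix Anal. Appl.}, 1998, \textbf{19}, pp.~487--498

\bibitem{BNT}
Blondel V.D., Nesterov Yu., Theys J.: `On the accuracy of the ellipsoid norm approximation of the joint spectral radius', \textit{Linear Algebra Appl.}, 2005, \textbf{394}, pp.~91--107

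\bibitem{BN05}
Blondel V.D., Nesterov Yu.: `Computationally efficient approximations of the joint spectral radius', \textit{SIAM J. Matrix Anal. Appl.}, 2005, \textbf{27}, no.~1, pp.~256--272

\bibitem{BN09}
Blondel V.D., Nesterov Yu.: `Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices', \textit{SIAM J. Matrix Anal. Appl.}, 2009, \textbf{31}, no.~3, pp.~865--876

\bibitem{Daaf}
Daafouz J., Riedinger P., Iung C.: `Stability analysis and control synthesis for switched systems: a switched Lyapunov function approach', \textit{IEEE Trans. Autom. Control}, 2002, \textbf{47}, pp.~1883--1887

\bibitem{Essick}
Essick R., Lee J.-W., Dullerud G.E.: `Control of linear switched systems with receding horizon modal information', \textit{IEEE Trans. Autom. Control}, 2014, \textbf{59}, pp.~2340--2352

\bibitem{Ahmadi}
Ahmadi A.A., Jungers R.M., Parrilo P.A., Roozbehani M.: `Joint spectral radius and path-complete graph Lyapunov functions', \textit{SIAM J. Control Optim.}, 2014, \textbf{52}, pp.~687--717

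\bibitem{Deb}
Debauche V., Della Rossa M., Jungers R.M.: `Comparison of path-complete Lyapunov functions via template-dependent lifts', arXiv:2110.13474, 2021

\bibitem{HJ}
Horn R.A., Johnson C.R.: `Matrix analysis' (Cambridge University Press, New York, 1985)

\bibitem{Jungers}
Jungers R.M.: `The joint spectral radius: theory and applications' (Springer, Berlin, 2009)

\bibitem{Rock}
Rockafellar R.T.: `Convex analysis' (Princeton University Press, Princeton, 1970)

\bibitem{FP}
Fiedler M., Pt\'ak V.: `Diagonally dominant matrices', \textit{Czechoslovak Math. J.}, 1967, \textbf{17}, pp.~420--433

\bibitem{Dirr}
Dirr G., Ito H., Rantzer A., R\"uffer B.S.: `Separable Lyapunov functions for monotone systems: constructions and limitations', \textit{Discrete Contin. Dyn. Syst. Ser. B}, 2015, \textbf{20}, pp.~2497--2526

\end{thebibliography}
\end{document}
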